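# Sharp bending limits for daisy chain formations with equal sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a daisy chain of agents can be bent before the polygonal formation controller of Garcia de Marina, Jayawardhana and Cao loses stability. Suppose that the prescribed sides are equal and that each agent divides its gain by the cosine of half its turning angle. We prove exponential stability, for any number of agents, if the total turning is at most $2\arctan(2\sinh\frac\pi2)\approx155.48^\circ$, or if the headings of the links span at most $2\arctan(\sinh\frac\pi2)\approx133.03^\circ$. Both constants are optimal, the first one even among convex polygons. With a fixed margin below either constant, the overshoot is bounded independently of the number of agents. This last statement, and the optimality of the constants, also hold with the original common gain when all angles are sufficiently small except at well separated corners. For arbitrary side lengths both limits drop to exactly $90^\circ$.

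## 1. Introduction

Formation control on sparse sensing graphs is attractive because few relative positions have to be measured (see Oh et al. (2015) for a survey). Garcia de Marina et al. (2017) proposed a particularly economical law for a *daisy chain* with $N$ links. Each inner agent rotates its two relative positions by plus and minus half of its prescribed turning angle, and moves along their difference. The law is linear and needs neither communication nor a common frame. When all turning angles equal $\theta^*$, the closed-loop matrix is Toeplitz, and those authors obtain stability for $|\theta^*|<2\pi/N$. A uniformly bent chain can therefore make almost a full turn. For unequal angles they report unstable simulations, and stability has to be checked by computing eigenvalues.

Other designs reach general shapes with additional resources. Complex Laplacian controllers use a stabilizing gain matrix computed from the whole shape (Lin et al., 2014; Garcia de Marina, 2020). The nonlinear laws for trees of Zhao et al. (2026) and Bautista Villar et al. (2026) exchange scalars between neighbors. These works do not say which shapes the plain half-angle law can form.

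This paper asks how much bending is safe *however it is distributed along the chain*. We measure bending by the total turning and by the spread of the headings. An energy argument gives stability up to $90^\circ$, which is optimal for arbitrary side lengths. For equal sides and locally normalized gains, the true limits are $155.48^\circ$ and $133.03^\circ$. They are approached by a hook with arms in the ratio $1:3$ and by a zigzag in the ratios $1:2:1$. More generally, we find the smallest sector containing the spectrum for each amount of bending below $180^\circ$. We then derive transient bounds that are uniform in $N$, and use them to treat the original common gain on finely sampled shapes. For the common gain on arbitrary chains with equal sides, we only place the limits between $90^\circ$ and the constants above.

The eigenvalue problem turns out to be a Zakharov–Shabat system on an interval, with half the curvature of the chain as its potential. The closest result known to us is the optimal $L^1$ threshold of Klaus and Shaw (2003) on the whole line, which corresponds to a total turning of $180^\circ$. Related enclosures are due to Cuenin et al. (2014) for Dirac operators on the line. Frank et al. (2011) showed that a Dirichlet condition changes the sharp constant for Schrödinger operators. These results do not cover an interval with two fixed ends.

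We borrow three ideas. The passage from a chain to a differential equation is that of von Below (1985). That worst-case switching occurs where vector fields are parallel is familiar from planar switched systems (Boscain, 2002). Our use of Montel's theorem on cross-ratios follows the $\lambda$-lemma of Mañé et al. (1983).

Section 2 fixes the notation. Section 3 settles the case of unequal sides and solves an extremal problem on the Riemann sphere. Section 4 contains the stability theorems and their sharpness. Section 5 gives small examples, and Section 6 concludes.

## 2. Notations and definitions

We identify the plane with $\mathbb C$ and write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Consider agents $p_0,\dots,p_N$ with $N\ge2$, and let $z_j=p_{j-1}-p_j$. Given turning angles $\theta_j\in(-\pi,\pi)$, scaling factors $r_j>0$ and gains $c_j>0$, the closed loop is

$$\dot p_j=c_j\left(e^{i\theta_j/2}r_jz_j-e^{-i\theta_j/2}r_{j+1}z_{j+1}\right),\quad 0<j<N,\qquad \dot p_0=\dot p_N=0. \tag{1}$$

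In the prescribed shape, link $j$ has length proportional to $1/r_j$ and *heading* $\phi_j$, where $\phi_{j+1}=\phi_j+\theta_j$. The *total turning* and the *spread* are

$$\Theta=\sum_j|\theta_j|,\qquad \Omega=\max_j\phi_j-\min_j\phi_j\le\Theta .$$

We choose $\phi_1$ so that $|\phi_j|\le\Omega/2$ for all $j$, and set $\psi_j=(\phi_j+\phi_{j+1})/2$.

If $\Omega<\pi$, the ends of the prescribed shape are distinct. A unique translated, rotated and scaled copy $p^*$ then has the end points $p_0,p_N$, and it is an equilibrium of (1). The error $x=p-p^*$ satisfies (1) with $x_0=x_N=0$. We call the chain *stable* if $x=0$ is exponentially stable, and *unstable* if some eigenvalue has positive real part.

The chain has *equal sides* if all $r_j=1$. In that case we consider two choices of gains. The *common gain* $c_j=1$ is the choice of Garcia de Marina et al. (2017), up to the time scale. The *normalized gains* $c_j=1/\cos(\theta_j/2)$ make all agents approach their local target points at the same rate. The two choices agree up to the time scale when all $|\theta_j|$ are equal.

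Put $T_j=\tan(\theta_j/2)$, $K=\operatorname{diag}(\cos\frac{\theta_j}2)$, $E=K^{-1}-I=\operatorname{diag}(E_j)$ and

$$(Ax)_j=2x_j-(1+iT_j)x_{j-1}-(1-iT_j)x_{j+1}. \tag{2}$$

Then $\dot x=-Ax$ for normalized gains, and $\dot x=-KAx$ for the common gain.

For $\sigma>0$ define

$$\Omega_\sigma=2\arctan\left(\sinh\frac{\pi\sigma}2\right),\qquad \Theta_\sigma=2\arctan\left(2\sinh\frac{\pi\sigma}2\right).$$

A chain with equal sides is *$\sigma$-admissible* if $\Omega\le\Omega_\sigma$ **or** $\Theta\le\Theta_\sigma$. It is *$\eta$-fine* if the agents with $|\theta_j|>\eta$, called *corners*, are at least $1/\eta$ links away from each other and from both ends.

## 3. Bent daisy chains, unequal sides and loops on the Riemann sphere

### 3.1 Chains with arbitrary side lengths

**Proposition 1.** *If $\Omega\le\pi/2$, then system (1) is stable for all positive $r_j$ and $c_j$. For every $\theta\in(\pi/2,\pi)$ there is an unstable chain with $c_j=1$ whose only nonzero angle is $\theta$.*

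*Proof.* Let $x$ be an eigenvector with eigenvalue $\lambda$. Multiplying row $j$ by $e^{-i\psi_j}\bar x_j/c_j$ and summing gives

$$\lambda\sum_j e^{-i\psi_j}|x_j|^2/c_j=-\sum_j e^{-i\phi_j}r_j|x_j-x_{j-1}|^2 .$$

Both sums are nonzero and have arguments in $[-\pi/4,\pi/4]$. They cannot lie on opposite boundary rays, because $x_1\ne0$ and $|\psi_1-\phi_1|<\pi/2$. Hence $\operatorname{Re}\lambda<0$.

For the second claim take $\theta_1=\theta$, $r_1=1$, $r_2=\dots=r_{N-1}=1/\varepsilon$ and $r_N=\varepsilon$. Put $w=e^{i\theta/2}$, $F_j=r_j(x_j-x_{j-1})$ and $x_1=1$. The eigenvalue equations become

$$F_2=w(w+\lambda),\qquad x_j=x_{j-1}+\varepsilon F_j,\qquad F_{j+1}=F_j+\lambda x_j\quad(2\le j<N),$$

together with $F_N+\varepsilon x_{N-1}=0$. This last condition is polynomial in $(\lambda,\varepsilon)$, and at $\varepsilon=0$ it reads $w^2+(w+N-2)\lambda=0$. The real part of its root has the sign of $-\cos\frac\theta2-(N-2)\cos\theta$, which is positive for large $N$. The root is simple, so it persists for small $\varepsilon>0$. ∎

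From now on the sides are equal and $\Omega<\pi$. We write $c_0=\cos(\Omega/2)>0$.

### 3.2 From the chain to a differential equation

Every $\lambda\notin(-\infty,0]$ can be written as $\lambda=4\sinh^2(k/2)=2\cosh k-2$ with $\operatorname{Re}k>0$ and $|\operatorname{Im}k|<\pi$. Then

$$\tan\frac{|\arg\lambda|}2=\frac{\tan(|\operatorname{Im}k|/2)}{\tanh(\operatorname{Re}k/2)}\ge\frac{|\operatorname{Im}k|}{\operatorname{Re}k}, \tag{3}$$

with strict inequality unless $k$ is real.

Let $\phi(s)=\phi_j$ on $(j-1,j)$ and $\tau=e^{i\phi}$. For $Y=(y_1,y_2)^T$ consider

$$y_1'=k\tau y_2,\qquad y_2'=k\bar\tau y_1,\qquad s\in[0,N]. \tag{4}$$

Let $Y_a$ be the solution with $Y_a(a)=(0,1)^T$, and let $D(a,b)$ be its first component at $b$. Wronskians are constant, so $D(a,b)=\det[Y_a,Y_b]$. This function is entire in $k$, and

$$|D(a,b)|\le|k||b-a|e^{|k||b-a|},\qquad \lim_{k\to0}\frac{D(a,b)}k=\int_a^b\tau,\qquad \Big|\int_a^b\tau\Big|\ge c_0|b-a|. \tag{5}$$

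Suppose that $Y$ solves (4) on each link and that $y_1$ is continuous, with $y_1(j)=x_j$. Since $y_1''=k^2y_1$ on each link,

$$y_2(j^+)=e^{-i\phi_{j+1}}\frac{x_{j+1}-x_j\cosh k}{\sinh k},\qquad y_2(j^-)=e^{-i\phi_j}\frac{x_j\cosh k-x_{j-1}}{\sinh k}.$$

If $x_0=x_N=0$, the jump of $y_2$ at $j$ is therefore $-\nu_j((\lambda+A)x)_j/\sinh k$, where $\nu_j=e^{-i\psi_j}\cos(\theta_j/2)$.

Apply this to $Y=D(l,N)Y_0$ on $[0,l]$ and $Y=-D(0,l)Y_N$ on $[l,N]$. The only jump is at $l$ and equals $-D(0,N)$. Thus, if $D(0,N)\ne0$, then $G=(\lambda+A)^{-1}$ exists and

$$G_{jl}=\frac{\nu_l}{\sinh k}H(\min\{j,l\},\max\{j,l\}),\qquad H(a,b)=\frac{D(0,a)D(b,N)}{D(0,N)}. \tag{6}$$

Letting $k\to0$ and using (5), we find that $A$ is invertible with

$$\|A^{-1}\|\le N^2/c_0. \tag{7}$$

Next let $k>0$ be real, $Y=Y_a$ and $Z=y_1\bar y_2$. From (4) we get $|y_2|^2-|y_1|^2=1$ and $Z'=k\tau(|y_1|^2+|y_2|^2)$. For $s>a$ it follows that

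$$\operatorname{Re}Z\ge c_0|Z|>0,\qquad (\operatorname{Re}Z)'\ge2c_0k\operatorname{Re}Z.$$

Hence $|Z(s)/Z(s')|\le c_0^{-1}e^{-2c_0k(s'-s)}$ for $a<s<s'$. Since $|Z|=|y_1|\sqrt{1+|y_1|^2}$, the left side is at least $\min\{\varrho,\varrho^2\}$, where $\varrho=|y_1(s)/y_1(s')|$. Therefore

$$0<|D(a,s)|\le c_0^{-1}e^{-c_0k(s'-s)}|D(a,s')|\qquad(k>0,\ a<s<s'). \tag{8}$$

Reversing $s$ and changing the sign of $y_1$ preserves the form of (4). So the mirror image of (8) holds as well.

### 3.3 The least bending that closes a loop

Now let $k$ be nonreal with $\operatorname{Re}k>0$. After rescaling $s$, and conjugating (4) if necessary, we may take $k=\sigma+i$ with $\sigma>0$. These operations preserve $\Omega$ and $\Theta$.

The variable $v=\bar\tau y_1/y_2$ lives on the Riemann sphere. Where $\phi$ is constant it follows the flow $\Phi_s$ of

$$v'=k(1-v^2), \tag{9}$$

and at agent $j$ it is rotated to $e^{-i\theta_j}v$. We call a stretch of flow of positive duration a *flight*. A *loop* is a nonempty finite sequence of flights, separated by rotations, that leads from $0$ to $0$. Its *cost* is the sum of the absolute rotation angles. If $D(a,b)=0$ with $a<b$, then $Y_a$ traces a loop of cost at most $\Theta$.

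In the coordinate $\xi=(1-v)/(1+v)$, the flow is multiplication by $e^{-2ks}$. The point $v=e^{i\varphi}$ has $\xi=-i\tan(\varphi/2)$. So every nonconstant trajectory meets the unit circle at times spaced exactly $\pi/2$ apart. On the circle, $\Phi_{\pi/2}$ acts as the map $\Pi$ given by

$$\tan\frac{\Pi(\varphi)}2=-q^2\tan\frac\varphi2,\qquad q=e^{-\pi\sigma/2}.$$

Define $\alpha=2\arctan q$ and $\beta=2\arctan q^3$. Then $\Pi(\alpha)=-\beta$, and the addition formula for the tangent gives

$$\Omega_\sigma=\pi-2\alpha,\qquad\Theta_\sigma=\pi-\alpha-\beta .$$

The trajectory through $0$ is the odd function $\Gamma(s)=\tanh(ks)$. It satisfies $\Gamma(\pi/4)=e^{i\alpha}$ and $\tanh\log|\Gamma(s)|=-\cos2s/\cosh2\sigma s$. Thus $\log|\Gamma|$ has positive derivative on $(0,\pi/4]$. On that interval we write $\log\Gamma=\rho+ig(\rho)$, with $\rho\le0$ and $g(0)=\alpha$.

Finally, if $\log v=\rho+i\varphi$, then (9) reads $(\log v)'=h(\rho,\varphi):=-2k\sinh(\rho+i\varphi)$. Expanding gives

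$$\operatorname{Im}\left(h(\rho,\varphi_1)\overline{h(\rho,\varphi_2)}\right)=2|k|^2\sinh(2\rho)\sin(\varphi_1-\varphi_2). \tag{10}$$

Both of the following lemmas rest on this identity.

**Lemma 2.** *If $k=\sigma+i$ and $\Omega<\Omega_\sigma$, then $D(a,b)\ne0$ for all $a<b$.*

*Proof.* Put $M=\Omega/2+\alpha<\pi/2$. For the solution $Y_a$, the ratio $u=y_1/y_2=\tau v$ is continuous on the sphere. Suppose that it takes the value $0$ or $\infty$ after $a$, and let $s_*$ be the first such time.

During a flight with $0<|v|<1$, identity (10) gives

$$(\varphi-g(\rho))'=\frac{\operatorname{Im}\big(h(\rho,\varphi)\overline{h(\rho,g)}\big)}{\operatorname{Re}h(\rho,g)}=-d(\rho)\sin(\varphi-g(\rho)),\qquad d(\rho)>0 .$$

For $|v|>1$ the same formula applies to $1/v$, which also solves (9). On $(a,s_*)$ define the continuous function

$$\omega=\begin{cases}\arg u-g(\rho)+\alpha,&\rho\le0,\\ \arg u+g(-\rho)-\alpha,&\rho\ge0.\end{cases}$$

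Let $\omega_0=\phi+\alpha$ where $\rho<0$, and $\omega_0=\phi-\alpha$ where $\rho>0$. Then $|\omega_0|\le M$ and

$$\omega'=-d(-|\rho|)\sin(\omega-\omega_0).$$

This holds except at finitely many times and during flights at the fixed points $\pm1$, where $\omega$ is constant.

Just after $a$ we have $\omega=\omega_0$. Moreover $\omega'\le0$ when $\omega\in(M,\pi/2)$, and $\omega'\ge0$ when $\omega\in(-\pi/2,-M)$. Hence $|\omega|\le M$ throughout, and $|\omega-\omega_0|<\pi$.

Just before $s_*$, however, either $v$ or $1/v$ equals $-\Gamma(s_*-s)$. This means $\omega-\omega_0\equiv\pi\pmod{2\pi}$, a contradiction. ∎

**Lemma 3.** *Every loop of (9) with $k=\sigma+i$ has cost at least $\Theta_\sigma$.*

*Proof.* We may assume that the cost is less than $\pi$.

*Step 1: all rotations can be moved to the unit circle without increasing the cost.* Rotations of angle zero, and rotations performed at $0$ or $\infty$, can be deleted. Consider any other rotation off the circle, from $v_-$ to $v_+=e^{i\vartheta}v_-$. Let $s_1$ and $s_2$ be the durations of the flights before and after it.

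Let $I_1$ consist of the $t_1\ge-s_1$ in the closed interval between the last negative time and the first positive time at which $\Phi_{t_1}v_-$ is on the circle. Define $I_2$ in the same way for $\Phi_{t_2}v_+$, with the restriction $t_2\le s_2$. The triples $(t_1,t_2,\vartheta')$ with

$$t_1\in I_1,\qquad t_2\in I_2,\qquad|\vartheta'|\le|\vartheta|,\qquad\Phi_{t_2}v_+=e^{i\vartheta'}\Phi_{t_1}v_-$$

form a nonempty compact set. For each of them, replacing $(s_1,\vartheta,s_2)$ by $(s_1+t_1,\vartheta',s_2-t_2)$ leaves the rest of the loop unchanged. Choose a triple that minimizes $|\vartheta'|$.

Suppose that $\vartheta'\ne0$ and that $t_1,t_2$ are both interior points. Then the new rotation is off the circle, and by minimality it is not at $0$ or $\infty$. By (10) and $0<|\vartheta'|<\pi$, the map

$$(t_1,t_2)\mapsto\log\Phi_{t_2}v_+-\log\Phi_{t_1}v_-$$

has nonzero Jacobian there. Its image contains a neighborhood of $i\vartheta'$, which contradicts minimality.

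Consequently the new rotation has angle zero, or lies on the circle, or an adjacent flight has disappeared. In the last case it merges with a neighboring rotation, or it takes place at the initial or final point $0$ and is deleted. In all cases the number of rotations off the circle decreases.

At least one flight survives. Otherwise the loop had only these two flights, with $v_-=\Gamma(s_1)$, $v_+=-\Gamma(s_2)$ and $s_1,s_2<\pi/4$. Equality of the moduli would give $s_1=s_2$ and $|\vartheta|\ge\pi$, which is excluded. Repeating the operation completes Step 1.

*Step 2: the cost on the circle.* A loop contains a rotation, because $|\xi|$ decreases strictly along $\Gamma$. It first meets the circle at the angle $\alpha$ and last meets it at $\alpha+\pi$. After Step 1 it passes from the one to the other by rotations and applications of $\Pi$.

Let $J$ be the arc $[-\beta,\alpha]$ and define

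$$f(\varphi)=\min\{\Theta_\sigma,\operatorname{dist}(\varphi,J)\}.$$

Then $f(\alpha)=0$ and $f(\alpha+\pi)=\Theta_\sigma$, and a rotation increases $f$ by at most its cost. It remains to prove $f\circ\Pi\le f$. This is clear where $f=\Theta_\sigma$, and it holds on $J$ because $\Pi(J)\subset J$. Two arcs remain.

If $\varphi\in(\alpha-\pi,-\beta)$, then $0<\Pi(\varphi)<|\varphi|$. Hence

$$f(\Pi(\varphi))\le\max\{0,|\varphi|-\alpha\}\le|\varphi|-\beta=f(\varphi).$$

If $\varphi\in(\alpha,\pi-\beta)$, then $\Pi(\varphi)<-\beta$ and $t=\tan(\varphi/2)\in(q,q^{-3})$. The convex function $t^{-1}+q^2t$ takes the same value $q^{-1}+q^3$ at both ends of this interval. Therefore

$$\tan\frac{\varphi+\Pi(\varphi)}2=\frac{1-q^2}{t^{-1}+q^2t}\ge\frac{1-q^2}{q^{-1}+q^3}=\tan\frac{\alpha-\beta}2 .$$

Hence $f(\Pi(\varphi))\le-\Pi(\varphi)-\beta\le\varphi-\alpha=f(\varphi)$. ∎

Both $\Omega_\sigma$ and $\Theta_\sigma$ increase strictly with $\sigma$. The two lemmas, together with (8) for real $k$, thus give the following result.

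**Proposition 4.** *For a $\sigma$-admissible chain, $D(a,b)\neq0$ whenever $0\le a<b\le N$ and $k$ lies in the sector $\Sigma_\sigma=\{\operatorname{Re}k>\sigma|\operatorname{Im}k|\}$.*

## 4. Stability of bent formations with equal sides

**Theorem 5.** *For a $\sigma$-admissible chain, every eigenvalue $\mu$ of $A$ is nonzero and satisfies $|\arg\mu|<2\arctan\sigma$. In particular, system (1) with equal sides and normalized gains is stable, for any $N$, if*

$$\Theta\le2\arctan\left(2\sinh\frac\pi2\right)\qquad\text{or}\qquad\Omega\le2\arctan\left(\sinh\frac\pi2\right).$$

*Proof.* By (7), $\mu\ne0$, and there is nothing to prove if $\mu>0$. Otherwise write $\lambda=-\mu=4\sinh^2(k/2)$ as in Section 3.2. Since $\lambda+A$ is singular, $D(0,N)=0$. Proposition 4 gives $\operatorname{Re}k\le\sigma|\operatorname{Im}k|$. Then $k$ is not real, and (3) yields $\tan(|\arg\lambda|/2)>1/\sigma$. Hence $|\arg\mu|=\pi-|\arg\lambda|<2\arctan\sigma$. The last claim is the case $\sigma=1$. ∎

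**Remark 1.** For a convex polygon, $\Theta$ is the sum of the inner angles at the two end agents. The first condition therefore involves only two angles of the polygon. The second says that the chain is a graph over some axis with slope at most $\sinh(\pi/2)\approx2.30$. It allows an arbitrarily large total turning.

### 4.1 The shapes that reach the limits

Let $N=4m$. The *hook* has $\theta_m=\Theta_\sigma$, and the *zigzag* has $\theta_m=-\theta_{3m}=\Omega_\sigma$. All other angles vanish. The hook has $\Theta=\Theta_\sigma$ and forms a triangle with its closing side. The zigzag has $\Omega=\Omega_\sigma$. Both are $\eta$-fine once $m\ge1/\eta$.

**Theorem 6.** *Fix $\sigma>0$, either shape and either choice of gains. The closed loop has an eigenvalue $\lambda_N$ with $N^2\lambda_N\to\pi^2(\sigma-i)^2$ as $m\to\infty$. Hence the sector in Theorem 5 is optimal under either hypothesis. For $\sigma>1$ both shapes are unstable when $m$ is large.*

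*Proof.* The eigenvalue equation is $(\lambda+A)x=0$ for normalized gains, and $(\lambda+A+\lambda E)x=0$ for the common gain. Accordingly let $\epsilon=0$ or $\epsilon=E_m$. Put $k=\zeta/N$ with $\operatorname{Re}\zeta>0$, and $x_j=\sinh(jk)/\sinh(mk)$ for $j\le m$.

For the hook set $x_j=\sinh((N-j)k)/\sinh(3mk)$ for $j\ge m$. All rows hold except row $m$, which reads

$$(1+iT_m)\coth\frac\zeta4+(1-iT_m)\coth\frac{3\zeta}4+2\epsilon\tanh\frac\zeta{2N}=0 .$$

Multiplying by $\sinh\frac\zeta4\sinh\frac{3\zeta}4/\sinh\frac\zeta2$ gives

$$2\cosh\frac\zeta2+iT_m+\epsilon\tanh\frac{\zeta}{2N}\cdot\frac{\cosh\zeta-\cosh(\zeta/2)}{\sinh(\zeta/2)}=0. \tag{11}$$

For the zigzag set $x_j=\cosh((2m-j)k)/\cosh(mk)$ for $m\le j\le3m$, and $x_{N-j}=x_j$. Rows $m$ and $3m$ both reduce to

$$\cosh\frac\zeta2+iT_m+\epsilon\tanh\frac\zeta{2N}\sinh\frac\zeta2=0. \tag{12}$$

As $N\to\infty$, both equations become $\cosh(\zeta/2)=-i\sinh(\pi\sigma/2)$, which has the simple root $\zeta_0=\pi(\sigma-i)$. The implicit function theorem gives roots $\zeta_N\to\zeta_0$, and $\lambda_N=4\sinh^2(\zeta_N/2N)$ is the required eigenvalue. Finally, $|\arg(-\zeta_0^2)|=2\arctan\sigma$ and $\operatorname{Re}\zeta_0^2=\pi^2(\sigma^2-1)$. ∎

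### 4.2 Bounding the transient and restoring the common gain

The matrix $A$ is in general not normal, so its spectrum alone does not exclude overshoots that grow with $N$. Proposition 4 says more, because it applies to every piece of the chain.

Fix $\sigma\in(0,1)$ and a $\sigma$-admissible chain. Then $c_0\ge\cos(\Theta_1/2)>1/5$, and $S=\{k\ne0:|\arg k|\le\pi/4\}$ is contained in $\Sigma_\sigma$. Below, $C$ and $\gamma$ denote positive constants that depend only on $\sigma$ and may change from line to line.

**Lemma 7.** *For $k\in S$ and $0<a\le b<N$ we have $|H(a,b)|\le Ce^{-\gamma|k|(b-a)}$.*

*Proof.* For $a<b$ consider the cross-ratio

$$X(a,b)=\frac{D(0,a)D(b,N)}{D(0,b)D(a,N)},\qquad 1-X(a,b)=\frac{D(0,N)D(a,b)}{D(0,b)D(a,N)}. \tag{13}$$

The second formula is the Plücker identity for $2\times2$ determinants. Since $H(a,b)^2=X(a,b)H(a,a)H(b,b)$, it suffices to show that $X$ decays exponentially and that $H(a,a)$ is bounded.

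*Decay of $X$.* By Proposition 4, $X$ is holomorphic in $k\in\Sigma_\sigma$ and omits $0$ and $1$. For real $k>0$, (8) and its mirror image give $|X|\le25e^{-2k(b-a)/5}$.

Consider the functions $\zeta\mapsto X|_{k=\ell\zeta}$ on $\Sigma_\sigma$, for all $\sigma$-admissible chains, all $a<b$ and all $\ell>0$. By Montel's theorem they form a normal family. They are bounded at $\zeta=1$, so no limit is identically $\infty$. Hence they are uniformly bounded on the compact arc $S\cap\{|\zeta|=1\}$.

Along a sequence with $\ell(b-a)\to\infty$, every limit vanishes at $\zeta=1$. By Hurwitz's theorem it vanishes identically. So there is $R=R(\sigma)>0$ such that, for $k\in S$,

$$|X|\le C,\qquad\text{and}\qquad|X|\le\tfrac12\ \text{ if }\ |k|(b-a)\ge R .$$

Because $X(a,b)=X(a,s)X(s,b)$, it follows that $|X(a,b)|\le C\,2^{-|k|(b-a)/R}$.

*The diagonal when $|k|N\le R+3$.* By (5), the entire functions $F(\zeta)=\zeta^{-1}D(0,N)|_{k=\zeta/N}$ satisfy $|F(\zeta)|\le e^{|\zeta|}$ and $|F(0)|\ge1/5$. They have no zeros in $\Sigma_\sigma$. They form a normal family, and by Hurwitz's theorem no limit vanishes on $\Sigma_\sigma\cup\{0\}$. Hence $|F|\ge1/C$ on $S\cap\{|\zeta|\le R+3\}$. This gives $|D(0,N)|\ge|k|N/C$, and (5) then bounds $H(a,a)$.

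*The diagonal when $|k|N>R+3$.* For any solution of (4), let $L$ be the maximum of $|y_1|$ on an interval $[s_0,s_0+1/|k|]$. On this interval $|y_2-y_2(s_0)|\le L$. Integrating $y_1'=k\tau y_2$ gives $2L\ge|y_2(s_0)|/5-L$, so $\|Y(s_0)\|\le15L$. By Gronwall's inequality, $|y_1|\le CL$ within distance $(R+2)/|k|$ of $s_0$.

Choose an interval of length $(R+2)/|k|$ in $(0,N)$ that contains $a$. Apply the last observation to $Y_N$ on its first part of length $1/|k|$, and to $Y_0$ on its last such part. We obtain $a'<b'$ with $R\le|k|(b'-a')\le R+2$ and

$$|D(a,N)|\le C|D(a',N)|,\qquad|D(0,a)|\le C|D(0,b')|.$$

By (13) and (5),

$$|H(a,a)|\le C\,\frac{|D(0,b')D(a',N)|}{|D(0,N)|}=C\,\frac{|D(a',b')|}{|1-X(a',b')|}\le C .\qquad∎$$

**Theorem 8.** *For each $\sigma\in(0,1)$ there are $C,\gamma,\eta>0$, independent of $N$ and of the angles, with the following property. Every $\sigma$-admissible chain with normalized gains satisfies*

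$$\|x(t)\|\le Ce^{-\gamma t/N^2}\|x(0)\|,\qquad t\ge0. \tag{14}$$

*If the chain is also $\eta$-fine, then (14) holds with the common gain as well.*

*Proof.* Let $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$, so that $k\in S$ by (3). Put $\kappa=\min\{1,|k|\}$. On $S$ we have $|\lambda/\sinh k|=2|\tanh(k/2)|\le C\kappa$. Formula (6) and Lemma 7 give

$$|\lambda G_{jl}|\le C\kappa e^{-\gamma|k||j-l|},\qquad\text{hence}\qquad\|\lambda G\|\le C. \tag{15}$$

*The resolvent for the common gain.* We have $\lambda+KA=K(\lambda+A)(I+\lambda GE)$ and $\|K^{-1}\|\le5$. We show that the last factor has a uniformly bounded inverse when $\eta$ is small.

Note that $0\le E_l\le C|\theta_l|$ and $|T_l|\le C|\theta_l|$. If $j$ is a corner, then (15) and fineness imply

$$\sum_{l\ne j}|\lambda G_{jl}||\theta_l|\le C\eta+C\kappa\sum_{n\ge1}e^{-\gamma|k|n/\eta}\le C\eta. \tag{16}$$

We claim that $|1+\lambda G_{jj}E_j|\ge1/2$ at each corner. For $|k|\le\sqrt\eta$ this follows from (15). For $|k|>\sqrt\eta$ let $f_l=e^{-k|l-j|}/(2\sinh k)$ for $0<l<N$. Substitution in (2) gives

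$$(\lambda+A)f=\delta_j+\chi+\chi'.$$

Here $\delta_j$ is the $j$-th unit vector, $\chi_j=0$, and $|\chi_l|\le|T_l|$. The vector $\chi'$ comes from the two ends and satisfies $\|\chi'\|\le Ce^{-\operatorname{Re}k/\eta}/|\sinh k|$. Since $|\sinh k|\ge\operatorname{Re}k\ge\sqrt{\eta/2}$, we have $\|\chi'\|\le C\eta$. Applying $\lambda G$ and using (15) and (16), we get

$$\left|\lambda G_{jj}-\tanh(k/2)\right|\le C\eta .$$

The claim follows because $\operatorname{Re}\tanh(k/2)>0$ and $0\le E_j\le4$.

Now let $\tilde x=(I+\lambda GE)x$. The claim and (16) give $|x_j|\le2\|\tilde x\|+C\eta\|x\|$ at each corner. For every index $l$, (15) gives

$$|x_l|\le\|\tilde x\|+C\eta\|x\|+C\max_{j\text{ corner}}|x_j|,$$

where the last term is absent if there are no corners. Thus $\|x\|\le C\|\tilde x\|$ for small $\eta$, as required.

*From the resolvent to the transient.* For both $B=A$ and $B=KA$ we have shown $\|(\lambda+B)^{-1}\|\le C/|\lambda|$. By (7), also $\|B^{-1}\|\le25N^2$. A Neumann series at $0$ combines these into

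$$\|(\lambda+B)^{-1}\|\le\frac C{|\lambda|+N^{-2}},\qquad\operatorname{Re}\lambda\ge0 .$$

Neumann series at the points of the imaginary axis extend this bound to $\operatorname{Re}\lambda\ge-\gamma(|\operatorname{Im}\lambda|+N^{-2})$.

For $t>0$, evaluate $e^{-tB}=\frac1{2\pi i}\int e^{\lambda t}(\lambda+B)^{-1}d\lambda$ along

$$\lambda=iy+t^{-1}-\gamma(|y|+N^{-2}),\qquad y\in\mathbb R.$$

On this contour $t^{-1}\le(1+\gamma)(|\lambda|+N^{-2})$, so the resolvent has norm at most $Ct$. Hence

$$\|e^{-tB}\|\le Ce^{-\gamma t/N^2}\int_{\mathbb R}te^{-\gamma|y|t}\,dy\le Ce^{-\gamma t/N^2}.\qquad∎$$

**Remark 2.** Up to constants, (14) is the estimate for equidistant deployment on a line, the problem studied by Kvinto and Parsegov (2012). The factor $N^2$ is necessary already for a straight chain. By Theorem 6, Theorem 8 fails for every $\sigma>1$ and both choices of gains, however small $\eta$ is. Our proof does not make $C$, $\gamma$ and $\eta$ explicit.

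**Remark 3.** The end agents may move in order to scale or steer the formation. Then $\dot x=-Bx-\dot p^*$, and $\|\dot p^*\|\le5\max\{|\dot p_0|,|\dot p_N|\}$ by (5). Under the hypotheses of Theorem 8, the additional error is at most a constant times the distance traveled by the two ends, uniformly in $N$.

**Remark 4.** The common gain does need a margin. For the hook with $\sigma=1$, equation (11) gives

$$\zeta_N=\pi(1-i)\left(1-\frac{E_m}{2N}\cdot\frac{\cosh\pi-i\sinh(\pi/2)}{\cosh^2(\pi/2)}+O(N^{-2})\right).$$

Since $\arg\lambda_N=2\arg\zeta_N+O(N^{-2})$, this chain is unstable for large $N$ with the common gain. With normalized gains it is stable by Theorem 5.

## 5. Examples

Small teams already come close to the limits, and their spectra can be computed from (2) by hand. Take five agents with normalized gains, and let $T=\tan(\theta/2)$ with $0<\theta<\pi$.

| Angles | Eigenvalues of $-A$ | Unstable if and only if | Limit valid for all $N$ |
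|---|---|---|---|
| $(\theta,0,0)$ | $-2,\ -2\pm\sqrt{2-iT}$ | $T>4\sqrt2$, about $159.95^\circ$ | $155.48^\circ$ |
| $(\theta,0,-\theta)$ | $-2,\ -2\pm\sqrt{2-2iT}$ | $T>2\sqrt2$, about $141.06^\circ$ | $133.03^\circ$ |

With the common gain, convexity fails to ensure stability already for four agents. The angles $(\theta,0)$ give the characteristic equation

$$\left(\lambda+2\cos\tfrac\theta2\right)(\lambda+2)=e^{-i\theta/2}.$$

As $\theta\to\pi$, one root tends to $-1+\sqrt{1-i}$, whose real part is positive. By continuity, a small positive second angle gives a strictly convex unstable quadrilateral.

## 6. Conclusions

We have found the worst-case bending that the half-angle daisy chain controller tolerates in three settings. For arbitrary side lengths the limit is a right angle. For equal sides and normalized gains it is $2\arctan(2\sinh\frac\pi2)$ in total turning and $2\arctan(\sinh\frac\pi2)$ in spread. The same two constants govern the common gain in the limit of fine chains. In the last two settings, a fixed margin gives bounded overshoot and a time constant of order at most $N^2$.

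Individual shapes beyond these limits, such as regular polygons, can still be stable. The exact limits for the common gain on chains that are not fine remain open.

## References

Bautista Villar, J., Zhao, J., Ryzhov Rando, N., and Garcia de Marina, H. (2026). Planar formation control on trees is convex in lifted coordinates. arXiv:2612.21932.

Boscain, U. (2002). Stability of planar switched systems: the linear single input case. *SIAM Journal on Control and Optimization*, 41(1), 89–112.

Cuenin, J.-C., Laptev, A., and Tretter, C. (2014). Eigenvalue estimates for non-selfadjoint Dirac operators on the real line. *Annales Henri Poincaré*, 15. arXiv:1207.6584.

Frank, R.L., Laptev, A., and Seiringer, R. (2011). A sharp bound on eigenvalues of Schrödinger operators on the half-line with complex-valued potentials. *Operator Theory: Advances and Applications*, 214, 39–44.

Garcia de Marina, H. (2020). Distributed formation maneuver control by manipulating the complex Laplacian. arXiv:2009.07625.

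Garcia de Marina, H., Jayawardhana, B., and Cao, M. (2017). Distributed algorithm for controlling scale-free polygonal formations. arXiv:1703.07960.

Klaus, M. and Shaw, J.K. (2003). On the eigenvalues of Zakharov–Shabat systems. *SIAM Journal on Mathematical Analysis*, 34(4), 759–773.

Kvinto, Y.I. and Parsegov, S. (2012). Equidistant arrangement of agents on line: analysis of the algorithm and its generalization. *Automation and Remote Control*, 73(11), 1784–1793.

Lin, Z., Wang, L., Han, Z., and Fu, M. (2014). Distributed formation control of multi-agent systems using complex Laplacian. *IEEE Transactions on Automatic Control*, 59(7), 1765–1777.

Mañé, R., Sad, P., and Sullivan, D. (1983). On the dynamics of rational maps. *Annales Scientifiques de l'École Normale Supérieure*, 16(2), 193–217.

Oh, K.K., Park, M.C., and Ahn, H.S. (2015). A survey of multi-agent formation control. *Automatica*, 53, 424–440.

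von Below, J. (1985). A characteristic equation associated to an eigenvalue problem on $c^2$-networks. *Linear Algebra and its Applications*, 71, 309–325.

Zhao, J., Wu, Y., and Garcia de Marina, H. (2026). Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.
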